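# How Many Inverters Does Oscillation Damping Need? A Spillover Bound and Sparse Frequency Shaping Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency shaping control (FS) can be tuned in closed form to give every oscillation of a power network a prescribed damping ratio $\zeta$, provided that every bus hosts an inverter. We ask how many inverters are really needed, for linearized lossless networks with heterogeneous generators. We first bound from below the number of inverters plus controller states, for every placement and tuning of passive local controllers. We then show that FS can be concentrated on a subset of buses whose size is set by the density of modes seen from each bus. Suppose that this density is bounded, that a fixed share of the natural frequencies is comparable to the largest one, and that the generators' own damping and turbine rates are small relative to the required damping. Then the smallest sufficient fraction of buses lies between constant multiples of $\zeta$ and $\zeta\log^2(1/\zeta)$, uniformly in the network size. For generators of this kind, the law covers large uniform lattices of dimension at least three and random regular networks, while large rings need a fraction $\sqrt\zeta$ up to logarithms. The main tool for the upper bound is a dimension-free lemma that sparsifies many matrix sums at once. Its constant is large, so the upper bound is a scaling law rather than a design figure.

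## I. Introduction

Grid codes require electromechanical oscillations to meet a minimum damping ratio, for example $0.1$ [1]. Jiang *et al.* [2] showed that FS, originally designed to remove the frequency Nadir [3], meets such a requirement with a simple tuning rule. Their root locus analysis, further developed in [4], shows that the worst damping ratio is set by the largest eigenvalue of the scaled network Laplacian. The analysis needs an inverter at every bus. Decentralized damping certificates such as [5] likewise place a condition on every device.

In practice only some buses can be equipped, so a planner must know how many are needed. Placement of inverters and dampers is usually handled by numerical optimization [6]–[8], which does not reveal how the answer scales. The converter share needed for adequate grid strength is estimated in [9], but for a different criterion. Controllability often holds with very few actuators [10], although the control energy can then be exponentially large [11]. For specially constructed systems, even a single damper can place all poles [12]. To our knowledge, no size-independent law relating the number of inverters to the required damping ratio has been established.

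In this manuscript we prove such a law, without assuming that the generators are proportional. Our contributions are as follows:

1. We derive a lower bound from the *spillover* of resonance curves beyond the highest natural frequency. It holds for any placement and any gains of passive local controllers, and counts inverters together with controller states. When a resonance peak is specified instead of a damping ratio, a second bound holds for all linear controllers.
2. We prove that FS can be sparsified. If the generators' own dynamics are slow, a subset of buses delivers the damping ratio of full deployment, with a total gain of the same order. A band-limited version damps the inter-area modes with a number of inverters that does not depend explicitly on the number of buses.
3. We show that the bounds agree up to powers of $\log(1/\zeta)$ on large uniform rings, lattices and random regular networks with such generators. For the peak specification, they agree up to logarithms on every network whose buses are equivalent under symmetry.

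The first lower bound uses the fact that a perturbation of low rank changes a determinant by a bounded phase. This is the idea behind Krein's spectral shift function [13] and sum rules for resonance widths [14]. The second is a dimension count in the spirit of Landau's density condition [15]. The upper bound builds on spectral sparsification [16], which has been applied to time-varying actuator schedules in [17].

The rest of the manuscript proceeds as follows. Section II gives the model and motivating examples, and Section III formulates the problem. Section IV presents the bounds, Section V applies them to network families, and Section VI concludes. The longer proofs are in the Appendix.

## II. Modeling Approach and Motivating Example

### A. Power System Model

We use the linearized model of [2] on a connected lossless network with $n\ge2$ buses. Throughout, $\mathrm j$ is the imaginary unit, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ denotes absolute constants that may change from line to line.

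*1) Bus Dynamics:* The frequency deviation $\omega_i$ at bus $i$ obeys

$$\Big(m_is+d_i+\frac{d_{\mathrm t,i}}{\tau_is+1}-\hat c_i(s)\Big)\hat\omega_i=\hat p_i-\hat p_{\mathrm e,i}.$$

Here $p_i$ is the disturbance and $p_{\mathrm e,i}$ is the power sent into the network. The inertia $m_i$, damping $d_i$, turbine inverse droop $d_{\mathrm t,i}$ and turbine time constant $\tau_i$ are arbitrary positive numbers. The fastest rate of the generators' own dynamics is

$$\varepsilon:=\max_i\max\{d_i/m_i,\ d_{\mathrm t,i}/m_i,\ 1/\tau_i\}.$$

Where stated, we also use the idealization of *undamped generators*, in which damping and turbines are absent.

Inverters are installed on a set $\mathcal K$ of $k$ buses, and $\hat c_i=0$ elsewhere. An inverter is *passive* if $-\hat c_i$ is a nonzero rational positive real function. Droop control and virtual inertia control (VI) are passive, and so is the following law.

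**Inverter Dynamics 1 (Frequency Shaping [2], [3]).** *For an inverse droop $d_{\mathrm b,i}>0$,*

$$\hat c_i(s)=\frac{d_{\mathrm t,i}}{\tau_is+1}-(d_{\mathrm b,i}+d_{\mathrm t,i}).$$

Let $b(s)$ be the product of the monic denominators of the $\hat c_i$, and let $q:=\deg b$ count the controller states. Thus $q=0$ for droop control and VI, and $q=k$ for FS.

*2) Network Dynamics:* We have $\hat{\boldsymbol p}_{\mathrm e}=\boldsymbol L_{\mathrm B}\hat{\boldsymbol\omega}/s$, where $\boldsymbol L_{\mathrm B}$ is a symmetric Laplacian with positive line weights. Put $\boldsymbol M:=\mathrm{diag}(m_i)$ and $\boldsymbol L:=\boldsymbol M^{-1/2}\boldsymbol L_{\mathrm B}\boldsymbol M^{-1/2}$. The *natural frequencies* $0=\nu_1<\nu_2\le\dots\le\nu_n$ are the square roots of the eigenvalues of $\boldsymbol L$. The corresponding orthonormal eigenvectors are $\boldsymbol v_l=(v_{l,i})$.

*3) Closed-Loop Dynamics:* Define

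$$\boldsymbol F(s):=\mathrm{diag}\Big(\frac{d_i}{m_i}+\frac{d_{\mathrm t,i}}{m_i(\tau_is+1)}\Big),\qquad \boldsymbol U(s):=\mathrm{diag}\Big(-\frac{\hat c_i(s)}{m_i}\Big),$$

$$\boldsymbol Y_0(s):=s\boldsymbol I+\boldsymbol F(s)+\boldsymbol L/s,\qquad \boldsymbol Y:=\boldsymbol Y_0+\boldsymbol U .$$

Then $\boldsymbol M^{1/2}\hat{\boldsymbol\omega}=\boldsymbol Y^{-1}\boldsymbol M^{-1/2}\hat{\boldsymbol p}$. The *uncontrolled poles* and the *closed-loop poles* are, respectively, the roots of the polynomials

$$\chi_0:=\det(s\boldsymbol Y_0)\prod_i(\tau_is+1),\qquad \chi:=b\,\det(s\boldsymbol Y)\prod_i(\tau_is+1).$$

For undamped generators, $\boldsymbol F=0$ and the products are omitted. Both polynomials vanish at the origin, which reflects the free angle reference.

### B. Illustrative Examples of Partial Deployment

Consider undamped generators, for which FS is droop control.

A star with identical leaves needs at least $n-2$ inverters. If two leaves are unequipped, they can swing against each other while all other buses stay at rest.

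At the other extreme, let $e$ and $o$ be the even and odd parts of $(s+1)^{2n-1}$. Cauer's expansion [18] gives

$$\frac{o(s)}{e(s)}=m_1s+\cfrac{1}{s/w_1+\cfrac{1}{m_2s+\cdots}}$$

with positive coefficients. This is the admittance at the end of a chain with inertias $m_i$ and line weights $w_i$. One inverter of unit gain at that end puts every nonzero pole at $-1$.

A uniform ring lies between these cases. Two adjacent inverters make it stable, because no mode vanishes at two adjacent buses. Yet a damping ratio of $0.1$ on a large ring requires inverters at more than $11\%$ of the buses, whatever their gains, as Section V shows.

## III. Inverter Counting Problem Formulation

We study the pole criterion of the grid code and a frequency-response counterpart.

**Definition 1 (Inverter counts).** *The system is $\zeta$-damped if every closed-loop pole $p$ satisfies $-\mathrm{Re}\,p\ge\zeta|p|$. Let $k_\zeta$ be the least number of FS inverters, over all placements and gains, that makes it $\zeta$-damped.*

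*The resonance peak is the $\mathcal H_\infty$ norm from $\boldsymbol M^{-1/2}\boldsymbol p$ to $\boldsymbol M^{1/2}\boldsymbol\omega$. Let $k^{\mathrm{pk}}_\gamma$ be the least number of buses at which some linear time-invariant controller must inject power to make this peak at most $1/\gamma$. That controller may use any measurements and need not be passive.*

The two criteria are linked under full deployment. If $(d_i+d_{\mathrm t,i}+d_{\mathrm b,i})/m_i=\gamma$ at every bus, the peak is $1/\gamma$ and the least damping ratio is $\min\{1,\gamma/(2\nu_n)\}$, as in [2, Theorem 2].

Our bounds involve three spectral quantities. With $J$ ranging over closed intervals of length $\Gamma$, set

$$\beta:=\frac{1}{n\nu_n^2}\sum_l\nu_l^2,\qquad n_{\max}(\Gamma):=\max_J\#\{l:\nu_l\in J\},$$

$$n_{\mathrm{loc}}(\Gamma,\nu_{\mathrm c}):=\sum_{i}\max_J\sum_{l:\ \nu_l\in J,\ \nu_l\le2\nu_{\mathrm c}}v_{l,i}^2 .$$

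We abbreviate $n_{\mathrm{loc}}(\Gamma):=n_{\mathrm{loc}}(\Gamma,\nu_n)$. These quantities have the following properties.

- Gershgorin's theorem gives $\nu_n^2\le2\max_iL_{ii}$. Hence $\beta\ge1/2$ when the ratios $L_{\mathrm B,ii}/m_i$ are equal, and $\beta$ is bounded below when they are comparable.
- Always $n_{\max}(\Gamma)\le n_{\mathrm{loc}}(\Gamma)$. Equality holds if the permutations commuting with $\boldsymbol L$ act transitively on the buses, since spectral projections then have constant diagonal.
- Multiplying $\Gamma$ by a positive integer multiplies either count by at most that integer.

## IV. Number of Inverters for Oscillation Damping

In this section we bound the number of inverters from below, construct sparse FS deployments, and combine the two results.

### A. Lower Bounds via Spillover

For a pole $p$ in the closed left half-plane and $\nu>0$, define

$$h(p,\nu):=\frac1\pi\arg\big(\nu^2-|p|^2+2\mathrm j\nu|\mathrm{Re}\,p|\big)\in[0,1],$$

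with $h=1/2$ if $p=\pm\mathrm j\nu$. This is the share of the Lorentzian resonance curve of $p$ that lies outside $[-\nu,\nu]$. An undamped pole below $\nu$ has no such share, whereas a well-damped pole has a heavy tail. For $0<\nu<\nu'$, put

$$\mu:=\frac1\pi\arctan\frac{2\zeta\nu\nu'}{\nu'^2-\nu^2}<\frac12. \tag{1}$$

**Lemma 1 (Spillover of a damped pole).** *If $0<\zeta\le1$ and $-\mathrm{Re}\,p\ge\zeta|p|$, then $h(p,\nu')\ge\mu\,h(p,\nu)$.*

*Proof.* See Appendix A. ∎

Let $H_0(\nu)$ be the sum of $h(p,\nu)$ over the uncontrolled poles, with multiplicity. Each passive inverter can change this sum only by a bounded amount, however large its gain.

**Theorem 1 (Spillover bound).** *Suppose that $k$ passive inverters with $q$ controller states in total make the system $\zeta$-damped. Then, for all $0<\nu<\nu'$,*

$$3k+q\ \ge\ \mu H_0(\nu)-H_0(\nu'). \tag{2}$$

*For droop control, the left side can be replaced by $(1+\mu)k$. Both statements also hold for undamped generators.*

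*Proof.* See Appendix B. ∎

The right side of (2) needs only the poles of the uncontrolled system. It can also be estimated from the natural frequencies.

**Corollary 1 (Explicit lower bounds).** *In the setting of Theorem 1,*

$$3k+q\ \ge\ n\Big(\frac{\beta^{3/2}\zeta}{12}-\frac{2\varepsilon}{\nu_n}\Big). \tag{3}$$

*For undamped generators and droop control, every $\nu\in(0,\nu_n)$ gives*

$$k\ \ge\ \frac{2\mu}{1+\mu}\,\#\{l:\nu_l>\nu\}, \tag{4}$$

*where $\mu$ is given by (1) with $\nu'=\nu_n$.*

*Proof.* See Appendix C. ∎

The chain of Section II-B shows that some spectral factor such as $\beta$ is unavoidable. Theorem 1 also leaves room for controllers of high order. Those cannot, however, suppress the resonance peak with few inverters.

**Proposition 1 (Peak bound for arbitrary controllers).** *If a linear time-invariant controller injects power at fewer than $n_{\max}(\Gamma)$ buses, the resonance peak is at least $1/(2\Gamma+2\varepsilon)$.*

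*Proof.* See Appendix D. ∎

### B. Sparse Frequency Shaping Control

We seek a sparse gain profile that acts like a uniform one in each frequency window. All windows must be served by the same buses, which calls for the following lemma.

**Lemma 2 (Simultaneous sparsification).** *Let $\boldsymbol a_{w,i}$, for $1\le w\le r$ and $1\le i\le n$, be real vectors such that*

$$\sum_i\boldsymbol a_{w,i}\boldsymbol a_{w,i}^T\preceq\boldsymbol I,\qquad \|\boldsymbol a_{w,i}\|^2\le\kappa_i,\qquad K:=\sum_i\kappa_i\ge1 .$$

*For every $\eta\in(0,1]$ there are weights $x_i\ge0$, at most $3\cdot10^5\,\eta^{-2}K\log(4r+4)$ of them nonzero, with*

$$\Big\|\sum_i(x_i-1)\boldsymbol a_{w,i}\boldsymbol a_{w,i}^T\Big\|\le\eta\qquad\text{for every }w.$$

*Proof.* See Appendix E. ∎

For $r=1$ this is a form of the theorem of [16]. Sparsifying the direct sum as in [19] gives a count proportional to the total dimension. Independent sampling [20] costs a logarithm of that dimension. Neither yields a fraction of buses that is both small and independent of $n$. Our proof follows the partial coloring approach of [21], [22], with a regularized largest eigenvalue as in [23]. The logarithm of $r$ comes from a barrier function that combines a pole with exponential decay.

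**Theorem 2 (Sparse FS).** *Let $0<\zeta\le1/2$, $0<\nu_{\mathrm c}\le\nu_n$ and $\Gamma\ge\max\{4\zeta\nu_{\mathrm c},168\varepsilon\}$. Put*

$$\Lambda:=\log\Big(2+\frac{\nu_{\mathrm c}}\Gamma\Big),\qquad \alpha:=\min\Big\{\frac\Gamma4,\ \frac{\nu_2^2}{16\Gamma},\ \frac1{2\max_i\tau_i}\Big\}.$$

*There is an FS deployment on*

$$k\le C\Lambda\Big(\Lambda\,n_{\mathrm{loc}}(\Gamma,\nu_{\mathrm c})+\Gamma\nu_{\mathrm c}\sum_{\nu_l>2\nu_{\mathrm c}}\nu_l^{-2}\Big) \tag{5}$$

*buses with the following properties.*

1. *Every nonzero pole with $|p|\le\nu_{\mathrm c}$ satisfies $-\mathrm{Re}\,p\ge\max\{\alpha,\zeta|p|\}$. All other nonzero poles have $\mathrm{Re}\,p<0$.*
2. *The total gain $\sum_{i\in\mathcal K}d_{\mathrm b,i}$ is within $2\%$ of $\Gamma\sum_im_i$.*
3. *If $\nu_{\mathrm c}=\nu_n$, the first inequality holds for all nonzero poles, and the resonance peak is at most $28/\Gamma$.*

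*Proof.* See Appendix F. ∎

For $\nu_{\mathrm c}=\nu_n$ and $\Gamma=4\zeta\nu_n$, the total gain is about twice the total damping $2\zeta\nu_n\sum_im_i$ that full deployment uses in [2]. The saving is in the number of sites, with each inverter correspondingly larger.

**Remark 1 (Inter-area modes of weakly-connected networks).** Let $\nu_{\mathrm c}$ be the upper edge of the inter-area band, and suppose $42\varepsilon\le\zeta\nu_{\mathrm c}$. With $\Gamma=4\zeta\nu_{\mathrm c}$, (5) gives

$$k\le C\log^2(1/\zeta)\Big(\#\{l:\nu_l\le2\nu_{\mathrm c}\}+\zeta\sum_{\nu_l>2\nu_{\mathrm c}}\nu_{\mathrm c}^2/\nu_l^2\Big)$$

on every network. If the lines inside each area are strengthened without bound, the bracket tends to at most the number of areas, however many buses they contain.

### C. The Resulting Law

**Theorem 3 (Number of inverters).**

*(a) If $0<\zeta\le1/2$ and $\varepsilon\le\beta^{3/2}\zeta\nu_n/50$, then*

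$$\frac{\beta^{3/2}}{100}\,\zeta n\ \le\ k_\zeta\ \le\ C\,n_{\mathrm{loc}}(\zeta\nu_n)\log^2(1/\zeta).$$

*The lower bound also holds for all passive inverters with at most one state each.*

*(b) If $\gamma\ge6\varepsilon$, then*

$$\tfrac14\,n_{\max}(\gamma)\ \le\ k_\gamma^{\mathrm{pk}}\ \le\ C\,n_{\mathrm{loc}}(\gamma)\log^2(2+\nu_n/\gamma),$$

*and the upper bound is achieved by FS.*

*Proof.* For (a), (3) with $q\le k$ gives $4k\ge(1/12-1/25)\beta^{3/2}\zeta n$. The upper bound is Theorem 2 with $\nu_{\mathrm c}=\nu_n$ and $\Gamma=4\zeta\nu_n\ge168\varepsilon$.

For (b), apply Proposition 1 with $\Gamma=\gamma/4$, for which $2\Gamma+2\varepsilon<\gamma$. Then apply Theorem 2 with $\nu_{\mathrm c}=\nu_n$, $\Gamma=28\gamma$ and $\zeta=\min\{1/2,\Gamma/(4\nu_n)\}$. ∎

Suppose the modal density is bounded, meaning $n_{\mathrm{loc}}(\zeta\nu_n)\le\rho\zeta n$ for a fixed $\rho$, and $\beta$ is bounded below. Part (a) then says that the required fraction of buses is $\zeta$, up to constants and a factor $\log^2(1/\zeta)$, at every network size. Part (b) says that when all buses are equivalent under symmetry, no wide-area or high-order controller saves more than a squared logarithmic factor over local FS.

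## V. Illustrations on Network Families

The illustrations here are analytical. We take equal inertias and equal line weights, so $\beta\ge1/2$ in every case.

**Corollary 2 (Rings, lattices and random regular networks).** *Fix $0<\zeta\le1/2$ and suppose $\varepsilon\le\zeta\nu_n/150$. For all sufficiently large $n$, the fraction $k_\zeta/n$ satisfies the bounds below. The constant $C_d$ depends only on $d$, and the last row holds with probability tending to one.*

| Network | Lower bound | Upper bound |
|---|---|---|
| Ring | $\sqrt\zeta/50$ | $C\sqrt\zeta\,\log^2(1/\zeta)$ |
| Periodic square lattice | $\zeta/300$ | $C\zeta\log^3(1/\zeta)$ |
| Periodic cubic lattice of dimension $d\ge3$ | $\zeta/300$ | $C_d\,\zeta\log^2(1/\zeta)$ |
| Random $d$-regular network, $d\ge3$ | $\zeta/300$ | $C_d\,\zeta\log^2(1/\zeta)$ |

*Proof.* See Appendix G. ∎

A ring needs more inverters because its natural frequencies crowd together just below $\nu_n$.

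The bound (4) is informative at practical values. On a large ring of undamped generators, the share of natural frequencies above $0.9\nu_n$ tends to $(2/\pi)\arccos0.9>0.287$. For $\zeta=0.1$, (1) gives $\mu=\pi^{-1}\arctan(18/19)>0.241$. Hence $k>0.11n$ for large $n$, as claimed in Section II-B.

## VI. Conclusions and Outlook

We have bounded from both sides the number of inverters needed to damp a linearized lossless network. Under the assumptions of Theorem 3(a), with bounded modal density and $\beta$ bounded below, the required fraction of buses is proportional to the damping ratio up to logarithms of that ratio. Higher gains cannot reduce this fraction below the spillover bound, and FS with suitably concentrated gains is enough to reach the stated upper bound.

Several questions remain open. The constant in Theorem 2 is far too large to give a useful count at $\zeta=0.1$, and we prove the existence of a placement without bounding the time needed to find it. We do not know whether the logarithms are necessary. The bounds can be far apart when modes are strongly localized. Finally, we do not show that a sparse deployment retains the Nadir elimination property of full FS.

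## Appendix

### A. Proof of Lemma 1

The case $p=0$ is trivial. Otherwise put $\zeta_p:=-\mathrm{Re}\,p/|p|\in[\zeta,1]$ and

$$g(u):=\pi^{-1}\operatorname{arccot}(\sinh u/\zeta_p)\in(0,1).$$

With $u:=\log(\nu/|p|)$ and $a:=\log(\nu'/\nu)>0$, we have $h(p,\nu)=g(u)$, $h(p,\nu')=g(u+a)$ and $g(a)\ge\mu$. It therefore suffices to prove $g(u+a)\ge g(u)g(a)$.

For $u\le0$ this holds because $g$ is decreasing and less than one. For $u>0$ the claim is symmetric in $u$ and $a$, so assume $u\ge a$. Then $\sinh(u+a)\le2\cosh a\,\sinh u$, and concavity of $\arctan$ gives $g(u+a)\ge g(u)/(2\cosh a)$. Finally,

$$g(a)\le\frac1\pi\operatorname{arccot}(\sinh a)=\frac1\pi\arcsin\frac1{\cosh a}\le\frac1{2\cosh a}.\qquad∎$$

### B. Proof of Theorem 1

Call a matrix *accretive* if its Hermitian part is positive definite. Sums, inverses and principal submatrices of accretive matrices are accretive. Their eigenvalues lie in the open right half-plane. The sum of the principal arguments of these eigenvalues is therefore a continuous argument of the determinant, bounded in modulus by $\pi/2$ times the size of the matrix.

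For $\mathrm{Re}\,s>0$, both $\boldsymbol Y_0(s)$ and $\boldsymbol Y(s)$ are accretive. Hence $\chi_0$, $\chi$ and $b$ have all their roots in the closed left half-plane.

Let $P$ be one of these polynomials, and let $H_P(\nu)$ be the sum of $h(p,\nu)$ over its roots. Take the branch of $\arg P$ on $\mathrm{Re}\,s>0$ that vanishes on the real axis. Then

$$\arg P(\sigma+\mathrm j\nu)=\sum_p\arctan\frac{\nu-\mathrm{Im}\,p}{\sigma-\mathrm{Re}\,p}.$$

Averaging over conjugate roots and adding the arctangents gives

$$\lim_{\sigma\downarrow0}\arg P(\sigma+\mathrm j\nu)=\frac\pi2\big(\deg P-H_P(\nu)\big). \tag{6}$$

Let $\boldsymbol U_{\mathcal K}$ and $\boldsymbol T_{\mathcal K}$ be the principal submatrices of $\boldsymbol U$ and $\boldsymbol Y_0^{-1}$ indexed by $\mathcal K$. Then

$$Z:=\frac{\chi}{b\chi_0}=\det(\boldsymbol I+\boldsymbol U_{\mathcal K}\boldsymbol T_{\mathcal K})=\det\boldsymbol U_{\mathcal K}\,\det(\boldsymbol U_{\mathcal K}^{-1}+\boldsymbol T_{\mathcal K}).$$

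Both matrices on the right are accretive and of size $k$. Thus $|\arg Z|\le k\pi$ on $\mathrm{Re}\,s>0$. For droop control the first determinant is positive, so $|\arg Z|\le k\pi/2$.

As $s\to+\infty$, $s\boldsymbol T_{\mathcal K}\to\boldsymbol I$, while $\boldsymbol U_{\mathcal K}/s$ tends to a nonnegative diagonal matrix. So $Z$ has a finite positive limit, and $\deg\chi=\deg\chi_0+q$. By (6) and $0\le H_b\le q$,

$$H_0-2k\ \le\ H_\chi\ \le\ H_0+2k+q$$

at every positive frequency. Summing Lemma 1 over the closed-loop poles now yields

$$\mu\big(H_0(\nu)-2k\big)\le\mu H_\chi(\nu)\le H_\chi(\nu')\le H_0(\nu')+2k+q .$$

Since $\mu<1/2$, this proves (2). For droop control, replace $2k$ by $k$ and set $q=0$. ∎

### C. Proof of Corollary 1

Write

$$\boldsymbol Y_0(\mathrm j\nu)=\boldsymbol F_{\mathrm r}-\mathrm j(\boldsymbol L+\boldsymbol S-\nu^2\boldsymbol I)/\nu,$$

where $\boldsymbol F_{\mathrm r}:=\mathrm{Re}\,\boldsymbol F(\mathrm j\nu)$ and $\boldsymbol S$ is diagonal with entries $d_{\mathrm t,i}\tau_i\nu^2/[m_i(1+\tau_i^2\nu^2)]$. Thus $0\prec\boldsymbol F_{\mathrm r}\preceq2\varepsilon\boldsymbol I$ and $0\preceq\boldsymbol S\preceq\varepsilon^2\boldsymbol I$.

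Let $t_l$ be the eigenvalues of $\boldsymbol F_{\mathrm r}^{-1/2}(\boldsymbol L+\boldsymbol S-\nu^2\boldsymbol I)\boldsymbol F_{\mathrm r}^{-1/2}/\nu$. Scaling the imaginary part of $\boldsymbol Y_0(\mathrm j\nu)$ continuously to zero shows that the argument of its determinant is $-\sum_l\arctan t_l$. Since $\deg\chi_0=3n$, (6) gives

$$H_0(\nu)=\sum_l\Big(1+\frac2\pi\arctan t_l\Big)+\frac2\pi\sum_i\arctan\frac1{\tau_i\nu}.$$

All terms are nonnegative. By Sylvester's law of inertia and $\boldsymbol S\succeq0$, at least $\#\{l:\nu_l\ge\nu\}$ of the $t_l$ are nonnegative. Hence

$$H_0(\nu)\ge\#\{l:\nu_l\ge\nu\}. \tag{7}$$

At a frequency $\nu'$ with $\nu'^2>\nu_n^2+\varepsilon^2$, every $t_l$ is negative, and its term is at most $2/(\pi|t_l|)$. Moreover,

$$\sum_l1/|t_l|=\nu'\operatorname{tr}\big[\boldsymbol F_{\mathrm r}(\nu'^2\boldsymbol I-\boldsymbol L-\boldsymbol S)^{-1}\big].$$

Therefore

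$$H_0(\nu')\le\frac{2\varepsilon}\pi\Big(\frac n{\nu'}+\sum_l\frac{2\nu'}{\nu'^2-\varepsilon^2-\nu_l^2}\Big). \tag{8}$$

The bound (3) is trivial if $\varepsilon>\nu_n$. Otherwise take $\nu'=2\nu_n$ and $\nu=\nu_n\sqrt{\beta/2}$. Then (8) gives $H_0(\nu')\le5n\varepsilon/(\pi\nu_n)$. Since $\sum_l\nu_l^2=n\beta\nu_n^2$, at least $n\beta/2$ natural frequencies are $\nu$ or larger. Also,

$$\mu\ge\pi^{-1}\arctan(\zeta\nu/\nu_n)\ge\zeta\nu/(4\nu_n).$$

Substituting these estimates and (7) into (2) proves (3).

For undamped generators the uncontrolled poles are $\pm\mathrm j\nu_l$. So $H_0(\nu)\ge2\#\{l:\nu_l>\nu\}$, and $H_0(\nu')=0$ for $\nu'>\nu_n$. Letting $\nu'\downarrow\nu_n$ in the droop version of (2) proves (4). ∎

### D. Proof of Proposition 1

Choose an interval $J=[\nu-\Gamma,\nu]$ with $\nu\ge\Gamma$ that contains $n_{\max}(\Gamma)$ natural frequencies. Since $k<n_{\max}(\Gamma)$, the span of the corresponding eigenvectors contains a real unit vector $\boldsymbol z$ that vanishes on $\mathcal K$.

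For $\nu_l\in J$ we have $|\nu-\nu_l^2/\nu|\le2\Gamma$. Together with $\|\boldsymbol F(\mathrm j\nu)\|\le2\varepsilon$, this gives $\|\boldsymbol Y_0(\mathrm j\nu)\boldsymbol z\|\le2\Gamma+2\varepsilon$.

Apply a sinusoidal disturbance of frequency $\nu$ with $\boldsymbol M^{-1/2}\hat{\boldsymbol p}=\boldsymbol z$. The controller's injection is supported on $\mathcal K$, so multiplying the power balance by $\boldsymbol z^T$ removes it. Since $\boldsymbol Y_0$ is symmetric,

$$1=\boldsymbol z^T\boldsymbol Y_0(\mathrm j\nu)\boldsymbol M^{1/2}\hat{\boldsymbol\omega}\le(2\Gamma+2\varepsilon)\|\boldsymbol M^{1/2}\hat{\boldsymbol\omega}\|.\qquad∎$$

### E. Proof of Lemma 2

Add a scalar family $a_{0,i}:=\sqrt{\kappa_i/K}$. It satisfies the same hypotheses because $K\ge1$. Put

$$\boldsymbol B_i:=\bigoplus_{w=0}^r\boldsymbol a_{w,i}\boldsymbol a_{w,i}^T,\qquad\Lambda_0:=\log(4r+4).$$

Suppose that weights $x_i\ge0$ have support $\mathcal I$ of size $N$ and satisfy $\|\sum_i(x_i-1)\boldsymbol B_i\|\le1$. Then

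$$\sum_ix_i\boldsymbol B_i\preceq2\boldsymbol I,\qquad\sum_ix_i\kappa_i\le2K, \tag{9}$$

where the second bound comes from the scalar family. We claim that some $\boldsymbol y\in[-1,1]^{\mathcal I}$ has at least $N/2$ entries equal to $\pm1$ and satisfies

$$\|\boldsymbol A(\boldsymbol y)\|\le70\sqrt{K\Lambda_0/N},\qquad\boldsymbol A(\boldsymbol y):=\sum_{i\in\mathcal I}y_ix_i\boldsymbol B_i. \tag{10}$$

*1) The barrier.* Set $t:=\sqrt{N\Lambda_0/(1200K)}$. For $z>0$, define

$$\varphi(z):=\frac{e^{-tz}}{t^2Kz},\qquad\psi(z):=-\varphi'(z)=\frac{e^{-tz}}{t^2K}\Big(\frac tz+\frac1{z^2}\Big).$$

Both functions are positive, decreasing and convex. For $z<z'$,

$$\frac{\psi(z')}{\psi(z)}\ge e^{-t(z'-z)}\Big(\frac z{z'}\Big)^2\ge1-(z'-z)\Big(t+\frac2{z'}\Big).$$

Furthermore, $2/z\le2t$ if $z\ge1/t$, and $2/z\le e\,tK\psi(z)$ if $z<1/t$. Hence $t+2/z\le\xi(z):=3t(1+K\psi(z))$ for all $z>0$. The divided difference of $\varphi'$ therefore satisfies

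$$\varphi'[z,z']\le\psi(z)\xi(z')+\psi(z')\xi(z) \tag{11}$$

for all $z,z'>0$, including $z=z'$ by continuity.

*2) An extremal point.* Put $\tilde{\boldsymbol A}:=\boldsymbol A(\boldsymbol y)\oplus(-\boldsymbol A(\boldsymbol y))$, $u_0:=\Lambda_0/t$ and $\theta:=1200\,tK/N^2$. Maximize

$$\Psi(\boldsymbol y,u):=\theta\|\boldsymbol y\|^2-u-\operatorname{tr}\big[\varphi(u\boldsymbol I-\tilde{\boldsymbol A})-\varphi(u)\boldsymbol I\big]$$

over $\boldsymbol y\in[-1,1]^{\mathcal I}$ and $u\ge u_0$ with $u>\|\boldsymbol A(\boldsymbol y)\|$.

The trace is nonnegative, because $\varphi$ is convex and $\operatorname{tr}\tilde{\boldsymbol A}=0$. It diverges as $u-\|\boldsymbol A\|\to0$. So a maximizer exists. Comparing it with $\Psi(\boldsymbol 0,u_0)=-u_0$ gives

$$\|\boldsymbol A\|<u\le u_0+\theta N=2\sqrt{1200K\Lambda_0/N},$$

which implies the norm bound in (10).

*3) The first-order condition.* At the maximizer, put $\boldsymbol Z:=u\boldsymbol I-\tilde{\boldsymbol A}$ and

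$$\boldsymbol R:=\psi(\boldsymbol Z)-\psi(u)\boldsymbol I+\psi'(u)\tilde{\boldsymbol A}.$$

Convexity of $\psi$ gives $\boldsymbol R\succeq0$. Since $u$ can be increased, $\partial_u\Psi\le0$, which says that $\operatorname{tr}\boldsymbol R\le1$.

Define $\pi_i:=x_i\operatorname{tr}[(\boldsymbol B_i\oplus\boldsymbol B_i)\psi(\boldsymbol Z)]\ge0$. We have

$$\operatorname{tr}[(\boldsymbol B_i\oplus\boldsymbol B_i)\tilde{\boldsymbol A}]=0,\qquad\operatorname{tr}\boldsymbol B_i\le(r+1)\kappa_i,\qquad\psi(u)\le\psi(u_0)\le\frac{2e^{-\Lambda_0}}K.$$

Using (9), we obtain

$$\sum_i\pi_i\le2\operatorname{tr}\boldsymbol R+4(r+1)K\psi(u_0)\le4. \tag{12}$$

*4) The second-order condition.* For symmetric $\boldsymbol E$, the Daleckii–Krein formula [24] states that the second derivative of $\operatorname{tr}\varphi(\boldsymbol Z-y\boldsymbol E)$ at $y=0$ is

$$\sum_{a,b}E_{ab}^2\,\varphi'[z_a,z_b],$$

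where the entries are taken in an orthonormal eigenbasis of $\boldsymbol Z$ with eigenvalues $z_a$.

Take $\boldsymbol E=x_i(\boldsymbol B_i\oplus(-\boldsymbol B_i))$ and an eigenbasis that respects the blocks. In a block $\boldsymbol Z_*$ of $\boldsymbol Z$, the matrix $\boldsymbol E$ equals $\pm x_i\boldsymbol a\boldsymbol a^T$ with $\|\boldsymbol a\|^2\le\kappa_i$. By (11), this block contributes at most

$$2\big(x_i\boldsymbol a^T\psi(\boldsymbol Z_*)\boldsymbol a\big)\big(x_i\boldsymbol a^T\xi(\boldsymbol Z_*)\boldsymbol a\big)\le6t\big(x_i\boldsymbol a^T\psi(\boldsymbol Z_*)\boldsymbol a\big)(x_i\kappa_i+K\pi_i).$$

Summing over the blocks gives

$$\partial_{y_i}^2\Psi\ge2\theta-6t\pi_i(x_i\kappa_i+K\pi_i).$$

By (9), (12) and Markov's inequality, at least $N/2$ indices satisfy both $\pi_i\le16/N$ and $x_i\kappa_i\le8K/N$. For these indices,

$$\partial_{y_i}^2\Psi\ge(2400-2304)\,tK/N^2>0,$$

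so $y_i$ cannot lie in $(-1,1)$. This proves the claim.

*5) Iteration.* Changing the sign of $\boldsymbol y$ if necessary, at least $N/4$ entries equal $-1$. Replacing $x_i$ by $x_i(1+y_i)$ then keeps the weights nonnegative and shrinks the support to at most $3N/4$.

Start from $x_i=1$ and repeat while $N>N_*:=3\cdot10^5\eta^{-2}K\Lambda_0$. By (10), the error accumulated after any number of steps is at most

$$70\sqrt{K\Lambda_0/N_*}\ \sum_{m\ge0}(3/4)^{m/2}<\eta\le1 .$$

Thus (9) holds at each step, and the final weights have the stated properties. ∎

### F. Proof of Theorem 2

*1) Choice of gains.* Let $r:=\lceil\nu_{\mathrm c}/\Gamma\rceil+1$. For $w=0,\dots,r-1$, define $\boldsymbol G_w:=\sum_lg_{w,l}\boldsymbol v_l\boldsymbol v_l^T$, where

$$g_{w,l}:=\begin{cases}\Gamma/(\Gamma+|w\Gamma-\nu_l|)&\text{if }\nu_l\le2\nu_{\mathrm c},\\[2pt] \Gamma/(\Gamma+\nu_l^2/\nu_{\mathrm c})&\text{otherwise.}\end{cases}$$

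Then $0\prec\boldsymbol G_w\preceq\boldsymbol I$. Put $\kappa_i:=\max_w(\boldsymbol G_w)_{ii}$, so that $K\ge\operatorname{tr}\boldsymbol G_0\ge1$. Splitting $[0,2\nu_{\mathrm c}]$ into intervals of length $\Gamma$ and summing a harmonic series gives

$$K\le2(1+\log2r)\,n_{\mathrm{loc}}(\Gamma,\nu_{\mathrm c})+\Gamma\nu_{\mathrm c}\sum_{\nu_l>2\nu_{\mathrm c}}\nu_l^{-2}.$$

Apply Lemma 2 with $\eta=1/56$, taking $\boldsymbol a_{w,i}$ to be the $i$th column of $\boldsymbol G_w^{1/2}$. We obtain $\boldsymbol X=\mathrm{diag}(x_i)\succeq0$, whose support size obeys (5), such that

$$\|\boldsymbol G_w^{1/2}(\boldsymbol X-\boldsymbol I)\boldsymbol G_w^{1/2}\|\le1/56\qquad\text{for all }w. \tag{13}$$

Install FS with $d_{\mathrm b,i}=\Gamma x_im_i$ wherever $x_i>0$. The vector $\boldsymbol v_1$ has entries proportional to $\sqrt{m_i}$, and $\boldsymbol G_0\boldsymbol v_1=\boldsymbol v_1$. Evaluating (13) on it proves property 2.

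*2) The uniformly damped system.* Fix $s\ne0$ with $-\mathrm{Re}\,s<\max\{\alpha,\zeta|s|\}$, and assume $|s|\le\nu_{\mathrm c}$ or $\nu_{\mathrm c}=\nu_n$. Write $s=\varrho e^{\mathrm j\vartheta}$ and, for each $l$, put

$$z_l:=\Gamma+s+\nu_l^2/s,\qquad\Delta_l:=|\varrho-\nu_l^2/\varrho|\ge|\varrho-\nu_l|.$$

The triangle inequality gives $|z_l|\ge\Delta_l-\Gamma$. We show that also $|z_l|\ge\Gamma/4$, in three cases.

- If $\cos\vartheta\ge0$, then $\mathrm{Re}\,z_l\ge\Gamma$.

- Suppose $-\zeta<\cos\vartheta<0$. We have
$$\varrho+\nu_l^2/\varrho\le\Delta_l+2\min\{\varrho,\nu_l\}\le\Delta_l+2\nu_{\mathrm c}.$$
Hence $\mathrm{Re}\,z_l\ge(\Gamma-\Delta_l)/2$, while $|\mathrm{Im}\,z_l|\ge\sqrt3\,\Delta_l/2$. It follows that
$$|z_l|\ge\tfrac12\mathrm{Re}\,z_l+\tfrac{\sqrt3}2|\mathrm{Im}\,z_l|\ge\Gamma/4.$$

- Otherwise $a:=-\mathrm{Re}\,s$ lies in $(0,\alpha)$, and $\mathrm{Re}\,z_l=\Gamma-a-a\nu_l^2/\varrho^2$. If $a\nu_l^2/\varrho^2\le\Gamma/2$, this is at least $\Gamma/4$. If not, then $\nu_l\ge\nu_2$ and $\nu_l^2/\varrho^2>\Gamma/(2\alpha)\ge2$. Thus
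$$\Delta_l>\frac{\nu_l^2}{2\varrho}>\frac{\nu_2}2\sqrt{\frac\Gamma{2\alpha}}\ge\sqrt2\,\Gamma,$$
and so $|z_l|>(\sqrt2-1)\Gamma$.

Consequently $\Gamma+\Delta_l\le2\Gamma+|z_l|\le9|z_l|$.

Choose the grid point $w\Gamma$ nearest to $\varrho$. Either $|w\Gamma-\varrho|\le\Gamma/2$, or $\nu_{\mathrm c}=\nu_n\le w\Gamma\le\varrho$. In both cases, $\Gamma/g_{w,l}\le\frac32(\Gamma+\Delta_l)$ whenever $\nu_l\le2\nu_{\mathrm c}$. If $\nu_l>2\nu_{\mathrm c}$, then $\varrho\le\nu_{\mathrm c}$, so $\Delta_l\ge3\nu_l^2/(4\nu_{\mathrm c})$ and the same bound holds. Therefore

$$g_{w,l}|z_l|/\Gamma\ge1/14\qquad\text{for all }l. \tag{14}$$

*3) The sparse system.* Under the chosen gains,

$$\boldsymbol Y(s)=\sum_lz_l\boldsymbol v_l\boldsymbol v_l^T+\Gamma(\boldsymbol X-\boldsymbol I)+\tilde{\boldsymbol F}(s).$$

Here $\tilde{\boldsymbol F}$ agrees with $\boldsymbol F$ outside $\mathcal K$ and has entries $(d_i+d_{\mathrm t,i})/m_i$ on $\mathcal K$.

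If $\mathrm{Re}\,s>-\alpha$, then $|\tau_is+1|\ge1/2$. If $-\mathrm{Re}\,s<\zeta|s|$, then $|\tau_is+1|\ge\sqrt{1-\zeta^2}>1/2$. Hence $\|\tilde{\boldsymbol F}(s)\|\le3\varepsilon\le\Gamma/56$.

By (13) and (14), the smallest singular value of $\boldsymbol G_w^{1/2}\boldsymbol Y(s)\boldsymbol G_w^{1/2}/\Gamma$ is at least $1/14-2/56=1/28$. So $\boldsymbol Y(s)$ is invertible, with $\|\boldsymbol Y(s)^{-1}\|\le28/\Gamma$. The remaining factors of $\chi$ do not vanish at $s$, so $s$ is not a pole. This proves the first part of property 1 and all of property 3.

Finally, $\boldsymbol Y(s)$ is accretive for every $s\ne0$ with $\mathrm{Re}\,s\ge0$, because $d_i>0$. Hence all nonzero poles have negative real part. ∎

### G. Proof of Corollary 2

Since $\beta\ge1/2$, Theorem 3(a) applies and gives $k_\zeta\ge\zeta n/300$. Rescale time so that $\boldsymbol L$ is the Laplacian with unit weights.

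*1) Upper bounds.* On a periodic lattice, $n_{\mathrm{loc}}=n_{\max}$. As the side length grows, the distribution function of $\nu_l^2$ converges uniformly to that of a sum of $d$ independent arcsine variables on $[0,4]$.

For $d=1$ the limiting density has inverse square root singularities. For $d=2$ it is bounded apart from one logarithmic singularity. For $d\ge3$ it is bounded, by Hölder's inequality applied to the convolution. An interval of natural frequencies of length $\zeta\nu_n$ thus carries a limiting share of at most $C\sqrt\zeta$, $C\zeta\log(1/\zeta)$ and $C_d\zeta$, respectively.

In a random $d$-regular network, with probability tending to one, all but $o(n)$ buses have a tree as their neighborhood of any fixed radius. The spectral measure of the $d$-regular tree has a bounded density for $d\ge3$ [25]. By convergence of moments, the local spectral measures at these buses converge to it, which gives $n_{\mathrm{loc}}(\zeta\nu_n)\le C_d\zeta n+o(n)$. Theorem 3(a) now yields all four upper bounds.

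*2) Lower bound for the ring.* The natural frequencies are $2|\sin(\pi l/n)|$, and $\varepsilon\le\zeta/75$. Take $\nu=2(1-\zeta)$ and $\nu'=2(1+\zeta)$. Then $\mu\ge\pi^{-1}\arctan(3/8)>0.114$, and (7) gives

$$\liminf_n H_0(\nu)/n\ge\tfrac2\pi\arccos(1-\zeta)>0.9\sqrt\zeta .$$

We also have $\nu'^2-\varepsilon^2\ge4+8\zeta$. The mean of $1/(4+8\zeta-4\sin^2\vartheta)$ over a period is $[8\zeta(4+8\zeta)]^{-1/2}$. Hence (8) gives $\limsup_nH_0(\nu')/n<0.013\sqrt\zeta$.

By (2) with $q=k$, we conclude that $4k_\zeta/n\ge0.08\sqrt\zeta$ for all large $n$. ∎

## References

[1] Western Power, "Power system stability requirements guideline," Tech. Rep., 2021.

[2] Y. Jiang, W. Chen, Z. Lyu, X. Zhang, D. Wang, and S. Hara, "Frequency shaping control for oscillation damping in weakly-connected power network: A root locus method," arXiv:2601.19665, 2026.

[3] Y. Jiang, E. Cohn, P. Vorobev, and E. Mallada, "Storage-based frequency shaping control," *IEEE Trans. Power Syst.*, vol. 36, no. 6, 2021.

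[4] D. Wang, W. Chen, Y. Jiang, and S. Hara, "Damping ratio and convergence rate analysis for inverter-based power systems via root locus," arXiv:2611.32111, 2026.

[5] X. Zhu, X. He, H. Qing, and H. Geng, "Decentralized analysis approach for oscillation damping in grid-forming and grid-following heterogeneous power systems," arXiv:2601.21562, 2026.

[6] B. K. Poolla, S. Bolognani, and F. Dörfler, "Optimal placement of virtual inertia in power grids," *IEEE Trans. Autom. Control*, vol. 62, no. 12, 2017.

[7] Z. Lyu, D. Zhang, and Y. Jiang, "Optimal allocation of grid-forming frequency shaping control," arXiv:2609.24583, 2026.

[8] "A shortlist-and-greedy algorithm for damper placement in vibrational systems," arXiv:2612.29484, 2026.

[9] H. Xin *et al.*, "How many grid-forming converters do we need? A perspective from small signal stability and power grid strength," *IEEE Trans. Power Syst.*, vol. 40, no. 1, 2025.

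[10] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, 2014.

[11] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, 2014.

[12] K. Veselić, *Damped Oscillations of Linear Systems*. Springer, 2011.

[13] M. Sh. Birman and D. R. Yafaev, "The spectral shift function. The work of M. G. Krein and its further development," *St. Petersburg Math. J.*, vol. 4, 1993.

[14] P. A. Moldauer, "Unitary models of nuclear resonance reactions," *Phys. Rev.*, vol. 157, 1967.

[15] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[16] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[17] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," *IEEE Trans. Autom. Control*, vol. 66, no. 4, 2021.

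[18] E. A. Guillemin, *Synthesis of Passive Networks*. Wiley, 1957.

[19] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, "Sparse sums of positive semidefinite matrices," *ACM Trans. Algorithms*, vol. 12, no. 1, 2016.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[21] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," in *Proc. SODA*, 2020.

[22] L. C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," in *Proc. SOSA*, 2025.

[23] Z. Allen-Zhu, Z. Liao, and L. Orecchia, "Spectral sparsification and regret minimization beyond matrix multiplicative updates," in *Proc. STOC*, 2015.

[24] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[25] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, 1981.
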